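# A SHARP THRESHOLD FOR DECENTRALIZED SOURCE LOCALIZATION WITH LOST BROADCASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel averaging estimate of a source location is a quotient of two network averages, so one might expect lost messages to cancel out of it. We determine when they do. We consider $n$ sensors linked as a periodic planar grid, each with $\Delta$ neighbors. Every broadcast is lost independently with a fixed probability, and losses are not compensated. The limiting estimate has mean squared error of order $1/\max\{1,M\}$, where $M$ is an explicit quantity of order $\Delta$ minus $\log(n/\Delta)$. Thus it is consistent if and only if $M\to\infty$, and in that case it is asymptotically normal with an explicit variance constant. When $\Delta\sim c\log n$, the critical fraction of mass lost per round is $c/(1+c)$. The proof analyzes the stationary state of a two-dimensional directed polymer, uniformly through its critical window.

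## 1. LOCALIZATION OVER AN UNRELIABLE NETWORK

A network that locates an energy source has to tolerate both unknown propagation and unreliable communication. In [1], Rabbat, Nowak and Bucklew address both difficulties with a weighted average of the sensor positions, computed by local broadcasts. They show that its variance is of order $1/n$, and argue, without specifying a loss model, that the computation is insensitive to a corrupted transmission. Wang et al. analyze such estimators under shadowing in [2].

Computing a quotient by running two linear iterations is known as push-sum or ratio consensus [3]. Gerencsér and Hendrickx [4] prove that its asynchronous version still reaches agreement when messages are lost, although on a randomly weighted average. They bound the error for two nodes and simulate larger networks, including periodic grids. The speed of agreement is studied in [5]. The error can be avoided by keeping running sums for every link [6], and it is small for a class of schemes whose updates remain convex combinations [7].

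This paper determines the accuracy of the uncompensated quotient on large planar grids. Localization is a demanding test because the data being averaged vary across the field. Losses can shift weight from one region to another even when no individual sensor has much influence.

As in [1], sensor $j$ has position $x_j\in[0,1]^2$ and measures $y_j=\alpha\rho(\|x_j-\theta\|)+w_j$. Here $\theta$ is the source location, and the $w_j$ are i.i.d. and independent of the positions. For a bounded kernel $g\ge0$, the loss-free estimate is

$$\hat\theta=\frac{\sum_j x_jg(y_j)}{\sum_j g(y_j)}.\tag{1}$$

Put $\bar g(x)=\mathbb E\,g(\alpha\rho(\|x\|)+w_1)$ and $G=\int\bar g$. To exclude edge effects, we assume that $G>0$ and that $\bar g(\cdot-\theta)$ vanishes outside a disc centered at $\theta$ and contained in the open unit square.

There are $n=N^2$ sensors, labeled by $j\in\{0,\dots,N-1\}^2$. Either of two deployments is allowed.

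* The $x_j$ are independent, and $x_j$ is uniform on $j/N+[0,1/N)^2$.
* The positions are i.i.d. uniform, and are labeled, using the positions alone, so that $\max_j\|x_j-j/N\|\to0$ in probability. With high probability this maximum can be made $O(n^{-1/2}\log^{3/4}n)$ [8].

In both cases, for every bounded measurable $\varphi$,

$$\frac1n\sum_j\varphi(x_j)g(y_j)\ \text{ has mean }\int\varphi(x)\bar g(x-\theta)\,dx\ \text{ and variance }O(1/n).\tag{2}$$

## 2. DECENTRALIZED COMPUTATION WITH LOST BROADCASTS

Regard the labels as points of the torus $(\mathbb Z/N\mathbb Z)^2$. Nodes $i,j$ are neighbors if $0<|i-j|\le r$, where the range $r$ may depend on $n$ and $1\le r\le N/\log N$. Let $\Delta$ be the number of neighbors, so that $r^2\le\Delta\le 9r^2$. Let $W$ be the adjacency matrix divided by $\Delta$.

Fix $a,p\in(0,1)$. Node $j$ starts with the pair $\Phi_j(0)=(x_jg(y_j),g(y_j))$, and all nodes iterate

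$$\Phi_i(t)=a\,\Phi_i(t-1)+(1-a)\sum_jW_{ij}\,\xi_{t,j}\,\Phi_j(t-1).\tag{3}$$

Here $\xi_{t,j}=0$ if the broadcast of node $j$ in round $t$ is lost, which has probability $p$, and $\xi_{t,j}=1$ otherwise. These variables are independent of one another and of the data. Each node estimates $\theta$ by the quotient of its two entries.

The expected fraction of mass lost in one round is $\ell=(1-a)p$. Dividing (3) by $1-\ell$ changes no quotient and gives $\Phi(t)=(A_1\cdots A_t)^{\mathsf T}\Phi(0)$, where

$$A_t=P+\operatorname{diag}(\omega_t)W,\qquad P=(1-\kappa)I+\kappa W,$$

$$\kappa=\frac{(1-a)(1-p)}{1-\ell},\qquad \omega_{t,j}=\kappa\Big(\frac{\xi_{t,j}}{1-p}-1\Big).$$

We have $0<\kappa<1$. The $\omega_{t,j}$ are bounded and centered, with variance $v=\kappa\ell/(1-\ell)$.

Each $A_t$ is nonnegative with positive diagonal, so it does not expand Hilbert's projective metric. A run of $n$ loss-free rounds gives a fixed positive matrix. By Birkhoff's theorem [9], that matrix is a strict contraction whose image has finite diameter. Such runs occur infinitely often, so the normalized columns of $A_1\cdots A_t$ converge almost surely to one positive probability vector $\mu$. Every node's estimate therefore converges to

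$$\tilde\theta=\frac{\sum_j\mu_jx_jg(y_j)}{\sum_j\mu_jg(y_j)}.\tag{4}$$

If all $g(y_j)$ vanish, we take $\tilde\theta$ to be the center of the square.

The vector $\mu$ is independent of the data, and its law is translation invariant. Also $\mu$ is proportional to $A_1\mu'$, where $\mu'$ has the same law and is independent of $A_1$. Thus its law is stationary under multiplication by a fresh $A_t$ followed by normalization.

## 3. MAIN PROPERTIES

Define the effective degree

$$D=\frac{2\pi}{\Delta}\sum_{x\in\mathbb Z^2,\ 0<|x|\le r}|x|^2 .$$

It is always comparable to $\Delta$, and $D/\Delta\to1$ as $r\to\infty$. Set

$$T=\frac n\Delta,\qquad \Lambda=\frac{1-\ell}{\ell}D,\qquad M=\Lambda-\log T,\qquad M_+=\max\{1,M\}.$$

We call $M$ the *margin*. All results concern the model of Sections 1 and 2 with $n$ sufficiently large. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on $a$, $p$ and the measurement model, but not on $n$ or $r$.

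**Theorem 1** *The limiting estimate satisfies*

$$\mathbb E\|\tilde\theta-\theta\|^2\asymp 1/M_+ .$$

*In particular, $\tilde\theta$ is consistent if and only if $M\to+\infty$.*

*Remark:* At bounded degree, every positive loss rate makes the estimate inconsistent. If $\Delta\sim c\log n$, the mean squared error is of order $1/\log n$ for $\ell<c/(1+c)$, and of order one for $\ell>c/(1+c)$.

**Theorem 2** *If $M\to\infty$, then $\sqrt M(\tilde\theta-\theta)$ converges in distribution to $\mathcal N(0,\sigma^2I_2)$, where*

$$\sigma^2=\frac1{2\pi G^2}\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac1{|k|^2}\Big\|\int x\,\bar g(x)e^{-2\pi ik\cdot x}dx\Big\|^2>0 .$$

**Theorem 3** *The limiting weights satisfy*

$$\mathbb E\sum_j\mu_j^2\asymp\begin{cases}\Delta/(nM),&M\ge1,\\ e^{-\Lambda},&M\le1.\end{cases}$$

*Remark:* The left side is the mean squared error in estimating the common mean of i.i.d. data of unit variance. Up to centering and scaling, it is the criterion of [4]. It tends to zero whenever $\Delta\to\infty$, so the failure of localization in Theorem 1 can occur while this criterion reports success.

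Products of the $A_t$ are partition functions of a directed polymer, and $M=O(1)$ corresponds to the critical window of Caravenna, Sun and Zygouras [10]. For the standard polymer on $\mathbb Z^2$, Gaussian fluctuations below that window are known [11, 12], as are sharp free energy estimates [13, 14]. The second case of Theorem 3 is an analogue of the latter. Those results concern prescribed initial conditions at finite times, or growth rates. Theorems 1 and 2 require the normalized state after infinitely many rounds on a finite torus.

Our main tool is Lemma 2, a maximal inequality for the shape of the mass distribution. It yields the negative moment in Lemma 3, which lets us pass from growth rates to the stationary state. In the continuum critical model, positive moments are due to Gu, Quastel and Tsai [15]. Negative moments there are raised as an open question in [16]; see also the later work [17].

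## 4. MOMENT ESTIMATES

From now on, use fresh copies of the $A_t$ and, for an initial vector $z$, write

$$z_t=A_t\cdots A_1z,\qquad S_t=\sum_xz_t(x),\qquad \zeta_t=z_t-P^tz .$$

Then

$$\zeta_t=\sum_{j<t}P^{t-1-j}\operatorname{diag}(\omega_{j+1})Wz_j .\tag{5}$$

If $z$ is a probability vector, $S_t$ is a martingale of mean one, and $1-\kappa\le S_{t+1}/S_t\le C$.

### 4.1. Second Moments

Index frequencies by $k\in\mathbb Z^2\cap(-N/2,N/2]^2$. Put $F_k(z)=\sum_xz(x)e^{2\pi ik\cdot x/N}$, let $\hat W_k,\hat P_k$ be the corresponding eigenvalues, and set $\varepsilon_k=1-\hat P_k^2$. Define

$$e_h(z)=\|WP^hz\|^2=\frac1n\sum_k\hat W_k^2(1-\varepsilon_k)^h|F_k(z)|^2 .$$

This is nonincreasing in $h$. Let $q_h$ be its value at a unit point mass, and let $b_t=v\sum_{h<t}q_h$. By convexity, $e_h(z)\le q_h$ for every probability vector $z$.

**Lemma 1** *We have*

$$\varepsilon_k=\frac{\pi\kappa D|k|^2}{n}\big(1+O(|k|^2/T)\big),\qquad \varepsilon_k\ge c\min\{1,|k|^2/T\}.\tag{6}$$

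*Moreover, $q_h\le C/(\Delta(h+1))$ for $h\le4T$, and $b_t=(\log t+O(1))/\Lambda$ for $1\le t\le T$.*

*Proof:* The first formula follows by expanding the cosines in $\hat W_k$. For the lower bound, assume $|k_1|\ge|k_2|$. The disc of radius $r$ contains at least $cr$ rows of length at least $\max\{3,cr\}$. By the formula for a geometric sum, the average of $1-\cos(2\pi k\cdot x/N)$ along each such row is at least $c\min\{1,r^2k_1^2/N^2\}$. Since $1+\hat P_k\ge2-2\kappa$, this gives (6).

Parseval's identity gives $\sum_k\hat W_k^2=T$. Hence the frequencies with $|k|^2>T$ contribute at most $e^{-ch}/\Delta$ to $q_h$. The others contribute at most $Cn^{-1}(1+T/(h+1))$.

In $\sum_{h<t}q_h$, the frequencies with $|k|^2\le T/t$ or $|k|^2>T$ contribute $O(1/\Delta)$. Each remaining frequency contributes

$$\frac{1+O(|k|^2/T)+O(e^{-ct|k|^2/T})}{\pi\kappa D|k|^2}.$$

These terms sum to $(\log t+O(1))/(\kappa D)$. Finally, $v\Lambda=\kappa D$. ∎

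For any real $z$, orthogonality in (5) gives the renewal equation

$$\mathbb Ee_0(z_t)=e_t(z)+v\sum_{j<t}q_{t-1-j}\,\mathbb Ee_0(z_j).$$

Give a finite sequence of positive integers $(j_i)$ the weight $\prod_ivq_{j_i-1}$. Let $U_t\ge1$ be the total weight of the sequences with sum less than $t$, including the empty sequence. Iterating the renewal equation, we obtain

$$V_t(z):=\operatorname{Var}S_t=v\sum_{j<t}\mathbb Ee_0(z_j)=v\sum_{h<t}e_h(z)U_{t-h}.\tag{7}$$

Similarly, $\mathbb E|F_k(\zeta_t)|^2=v\sum_{j<t}(1-\varepsilon_k)^{t-1-j}\mathbb Ee_0(z_j)$, so

$$(1-\varepsilon_k)^tV_t(z)\le\mathbb E|F_k(\zeta_t)|^2\le V_t(z).\tag{8}$$

For $t\le T$ with $b_t<1$, define $\delta_t=1/(\Delta(1-b_t))$. Then

$$(1-C\delta_t)\Delta\delta_t\le U_t\le\Delta\delta_t .\tag{9}$$

Indeed, the sequences with all entries at most $t$ have total weight $1/(1-b_t)$. By Markov's inequality, those among them with sum at least $t$ have weight at most

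$$\frac{1}{t(1-b_t)^{2}}\sum_{j\le t}jvq_{j-1}\le \frac{C}{\Delta(1-b_t)^{2}} .$$

### 4.2. Higher Moments

Fix an integer horizon $1\le\tau\le T$ with $b_\tau<1$, and write $\delta=\delta_\tau$. We measure the concentration of a vector by the quadratic form

$$Q(z)=\Delta\sum_{h<\tau}\Big(\frac{\tau}{h+1}\Big)^{1/2}e_h(z).$$

By (7) and (9), $V_t(z)\le C\delta Q(z)$ for $t\le\tau$. Write $\|\cdot\|_8$ for the $L^8$ norm of a random variable.

**Lemma 2** *There is a constant $\delta_0>0$ such that, if $\delta\le\delta_0$, then for every probability vector $z$ and every $k$, including $k=0$,*

$$\Big\|\max_{s\le\tau}Q(\zeta_s)\Big\|_8\le C\delta Q(z),\qquad \mathbb E|F_k(\zeta_\tau)|^4\le C(\delta Q(z))^2 .$$

*Proof:* We use two classical inequalities. The Burkholder–Davis–Gundy (BDG) inequality [18] states that a Hilbert space valued martingale $(Y_s)$ starting at zero satisfies

$$\big\|\max_s\|Y_s\|^2\big\|_8\le C\Big\|\sum_s\|Y_{s+1}-Y_s\|^2\Big\|_8 .$$

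Garsia's inequality [19] states that a finite, adapted, nonnegative sequence $(a_j)$ satisfies

$$\Big\|\sum_ja_j\Big\|_8\le8\,\Big\|\max_s\mathbb E\Big[\sum_{j\ge s}a_j\Big|\mathcal F_s\Big]\Big\|_8 .$$

The first will bound the smoothed fluctuations by sums of $e_0(z_j)$ over time intervals. The second will bound those sums by the smoothed fluctuations, and the round trip gains a factor $\delta$.

For real $t,J\ge1$, define

$$\psi(t)=\sum_{h<\tau}\frac{e_h(z)}{h+1}\min\Big\{1,\Big(\frac{h+1}{t}\Big)^{3/4}\Big\},\qquad \phi(t,J)=\psi(t)(t/J)^{1/4}.$$

The function $\psi$ is positive and nonincreasing, and $t^{3/4}\psi(t)$ is nondecreasing. Monotonicity of $e_h$ gives $e_h(z)\le\psi(h+1)$ for $h<\tau$. Below, $H$ and $H'$ range over $1,2,4,\dots$. Summing geometric series gives

$$\tau\psi(\tau)+\sum_H\sqrt{\tau H}\,\psi(H)\le CQ(z)/\Delta .\tag{10}$$

Let $\beta<\infty$ be the smallest number such that

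$$\Big\|\sum_{j=t-J}^{t-1}e_0(z_j)\Big\|_8\le\beta J\phi(t,J)\qquad\text{for all integers }1\le J\le t\le\tau .\tag{11}$$

*Step 1.* We claim that, for $H\le\tau$ and $0\le s_0\le\tau$,

$$\Big\|\max_{s_0\le s<s_0+H,\ s\le\tau}e_{H-1}(\zeta_s)\Big\|_8\le C\frac\beta\Delta\,\phi(s_0+H,H).\tag{12}$$

By splitting the window in two, it suffices to treat $s_0\le s\le s_1$, where $s_1=\min\{\tau,s_0+\lceil H/2\rceil-1\}$. Put $m=s_0+H-1$. The case $m=0$ is trivial.

In this window $e_{H-1}(\zeta_s)\le\|WP^{m-s}\zeta_s\|^2$, and $WP^{m-s}\zeta_s$ is a martingale in $s$ by (5). Reveal the bounded variables $\omega_{j,x}$ one at a time. BDG and Lemma 1 bound the $L^8$ norm of the maximum by

$$\frac C\Delta\Big\|\sum_{j<s_1}\frac{e_0(z_j)}{m-j}\Big\|_8 .$$

Here $m-j\ge H/2$. Group the indices according to $J\le m-j<2J$, with $J\ge H/2$ a power of two. Each group is an interval as in (11), with length at most $J$ and endpoint $t\le m$. Its bound in (11) is at most $C\beta J\phi(m,J)$. For $J\le m/4$, this holds because $t\ge m/2$. For $J>m/4$, it holds because the bound is at most $\beta t\psi(t)\le\beta m\psi(m)$. Since $\sum_{J\ge H/2}\phi(m,J)\le C\phi(m,H)$, the claim follows.

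We also have $e_{H-1}(P^sz)\le C\psi(s_0+H)$ for $s\ge s_0$. Hence (12) holds with $z_s$ in place of $\zeta_s$ and $1+\beta/\Delta$ in place of $\beta/\Delta$.

*Step 2.* Fix an interval $[t-J,t)$ from (11). For $s$ in this interval, (7) and (9) give

$$\mathbb E\Big[\sum_{j=s}^{t-1}e_0(z_j)\Big|\mathcal F_s\Big]\le\delta\Delta\sum_{H\le J}He_{H-1}(z_s).$$

For each $H$, cover the interval by at most $2J/H$ consecutive windows of length $H$, starting at $t-J$. Their right endpoints $t'$ lie in $[tH/J,2t]$. The properties of $\psi$ therefore give

$$\phi(t',H)\le C\phi(t,J)(J/H)^{3/4}.$$

Taking a maximum over these windows costs a factor $(2J/H)^{1/8}$ in $L^8$. By Garsia's inequality and Step 1, the left side of (11) is at most

$$C\delta(\Delta+\beta)\phi(t,J)\sum_{H\le J}H(J/H)^{7/8}\le C\delta(\Delta+\beta)J\phi(t,J).$$

Thus $\beta\le C\delta(\Delta+\beta)$. If $\delta_0$ is small enough, $\beta\le C\delta\Delta$.

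*Step 3.* Cover $[0,\tau]$ by consecutive windows of length $H$. At most $H'/H$ of them have right endpoint in $[H',2H')$. By (12),

$$\Big\|\max_{s\le\tau}e_{H-1}(\zeta_s)\Big\|_8\le C\delta\sum_{H'\ge H}\psi(H')(H'/H)^{3/8}.$$

Now use $Q(\zeta_s)\le\Delta\sum_{H\le\tau}\sqrt{\tau H}\,e_{H-1}(\zeta_s)$. Summing first over $H\le H'$ and then applying (10) proves the first assertion.

Finally, (10) and (11) give $\|\sum_{j<\tau}e_0(z_j)\|_8\le C\delta Q(z)$. BDG applied to (5) proves the second assertion. ∎

### 4.3. A Negative Moment

**Lemma 3** *After decreasing $\delta_0$ if necessary, $\delta\le\delta_0$ implies that every probability vector $z$ satisfies*

$$\mathbb ES_\tau^{-1}\le4(1+Q(z)),\qquad -\mathbb E\log S_\tau\le C\delta Q(z).$$

*Proof:* Let $\nu$ be the first time at which $S_t<1/2$. Then $S_\nu\ge(1-\kappa)/2$. Lemma 1 gives $Q(P^sz)\le C\sqrt{\tau/s}$ for $1\le s\le\tau$. Hence, on $\{\nu\le\tau\}$,

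$$1+Q(z_\nu/S_\nu)\le C\sqrt{\tau/\nu}+C\max_{s\le\tau}Q(\zeta_s).$$

Doob's inequality gives $\mathbb P(\nu\le t)\le4V_t(z)\le C\delta\Delta\sum_{h<t}e_h(z)$ for $t\le\tau$. Consequently

$$\mathbb E\big[\sqrt{\tau/\nu};\nu\le\tau\big]\le\sum_{H\le\tau}\sqrt{\tau/H}\;\mathbb P(\nu\le\min\{2H,\tau\})\le C\delta Q(z).$$

Together with Lemma 2, this yields $\mathbb E[1+Q(z_\nu/S_\nu);\nu\le\tau]\le C\delta Q(z)$.

Let $K$ be the supremum of $\mathbb ES_t^{-1}/(1+Q(z))$ over all probability vectors $z$ and all $t\le\tau$. It is finite because $S_t\ge(1-\kappa)^t$. Restarting the process at time $\nu$ gives

$$\mathbb E[S_t^{-1};\nu\le t]\le CK\delta Q(z).\tag{13}$$

On $\{\nu>t\}$ we have $S_t^{-1}\le2$. Thus $K\le2+CK\delta$, and so $K\le4$.

For the second assertion, write $-\mathbb E\log S_\tau=\mathbb E[S_\tau-1-\log S_\tau]$. The integrand is at most $2(S_\tau-1)^2$ if $S_\tau\ge1/2$, and at most $S_\tau^{-1}$ otherwise. Apply the variance bound and (13). ∎

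## 5. THE LIMITING WEIGHTS

This section proves Theorem 3. When the process is started from an independent copy of $\mu$, the sequence $\mu^{(t)}=z_t/S_t$ is stationary. For this start, define $\gamma=-\mathbb E\log S_1$. Then

$$\gamma t=-\mathbb E\log S_t=\mathbb E[S_t-1-\log S_t].\tag{14}$$

Let $u$ denote the uniform probability vector.

### 5.1. Consequences of Stationarity

**Lemma 4** *We have $\gamma\asymp\mathbb E\|\mu\|^2$, and $\varepsilon_k\mathbb E|F_k(\mu)|^2\le C\gamma$ for all $k$. For every horizon $1\le\tau\le T$,*

$$\mathbb EQ(\mu-u)\le C\gamma\tau+C\mathbf 1_{\{\tau<T/2\}}.\tag{15}$$

*Proof:* Since $S_1$ is bounded above and away from zero, (14) gives $\gamma\asymp\mathbb E(S_1-1)^2=v\,\mathbb Ee_0(\mu)$.

Given $\mu$, the variables $S_1-1$ and $F_k(\zeta_1)$ are bounded and centered, and both have variance $ve_0(\mu)$. Insert $S_1^{-2}=1-2(S_1-1)+O((S_1-1)^2)$ into

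$$|F_k(\mu^{(1)})|^2=S_1^{-2}\,|\hat P_kF_k(\mu)+F_k(\zeta_1)|^2 .$$

The conditional mean is at most $(1-\varepsilon_k)|F_k(\mu)|^2+Ce_0(\mu)$. Stationarity gives the second assertion.

In $\mathbb E\|\mu\|^2=n^{-1}\sum_k\mathbb E|F_k(\mu)|^2$, the frequencies with $\hat W_k\ge1/2$ contribute at most $4\mathbb Ee_0(\mu)$. The others have $\varepsilon_k\ge c$ and contribute at most $C\gamma$. Since $e_0(\mu)\le\|\mu\|^2$, the first assertion follows.

Summing over $h$ in the definition of $Q$ gives

$$Q(\mu-u)\le\frac CT\sum_{k\ne0}\hat W_k^2|F_k(\mu)|^2\min\{\tau,\sqrt{\tau/\varepsilon_k}\}.$$

The frequencies with $0<|k|^2<T/(2\tau)$ contribute at most $C$, and there are none if $\tau\ge T/2$. The remaining frequencies with $|k|^2\le T$ contribute in expectation at most $C\gamma\sqrt{\tau T}\sum|k|^{-3}\le C\gamma\tau$. Those with $|k|^2>T$ contribute at most $C\gamma\sqrt\tau$. ∎

We have $Q(\mu)=Q(u)+Q(\mu-u)$ and $Q(u)\le2\tau/T$. Lemmas 3 and 4 thus give $\gamma\tau\le C\delta(1+\gamma\tau)$. After a last decrease of $\delta_0$, it follows that $\gamma\tau\le C\delta$ whenever $\delta\le\delta_0$.

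By Lemma 1 and (9), we can fix $M_0\ge1$ such that $t\le T$ and $\Lambda-\log t\ge M_0$ imply

$$b_t<1,\qquad\delta_t\asymp\frac1{\Lambda-\log t},\qquad\delta_t\le\delta_0,\qquad U_t\ge\Delta\delta_t/2 .$$

For the rest of the paper, take

$$\tau=\max\big\{1,\lfloor\min\{T,e^{\Lambda-M_0}\}\rfloor\big\}\asymp\min\{T,e^\Lambda\}.$$

Then

$$\gamma\tau\le C/M_+,\qquad \mathbb EQ(\mu)\le C,\qquad U_t\ge c\Delta/M_+\quad(\tau/2\le t\le\tau),\tag{16}$$

and, for every initial probability vector $z$,

$$\mathbb E(S_\tau-1)^4\le C\big(Q(z)/M_+\big)^2,\qquad\mathbb ES_\tau^{-1}\le C(1+Q(z)).\tag{17}$$

If $\Lambda\ge M_0$, these bounds follow from the preceding results, because $\delta_\tau\asymp1/M_+$. If $\Lambda<M_0$, then $\tau=1$ and both $\Delta$ and $M_+$ are bounded. The bounds then follow from $Q(z)=\Delta e_0(z)\le1$, $U_1=1$, $c\le S_1\le C$ and $\mathbb E(S_1-1)^4\le Ce_0(z)^2$.

To prove Theorem 3, it remains to show that

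$$\gamma\tau\ge c/M_+ .\tag{18}$$

### 5.2. The Case of Large Margin

Suppose $M\ge M_0$, so that $\tau=\lfloor T\rfloor$. Since $e_h(\mu)\ge1/n$, (7) and (16) give $V_\tau(\mu)\ge c/M$. With probability at least $1/2$ we have $Q(\mu)\le C$. On that event, (17) and the Paley–Zygmund inequality show that $|S_\tau-1|\ge c/\sqrt M$ with conditional probability at least $c$. Equation (14) now gives (18).

### 5.3. The Case of Small or Negative Margin

Suppose $M<M_0$. We use the fractional moment method and the quadratic test of Lacoin [20], applied to blocks of $\tau$ rounds. A different coarse-grained test is used in [14].

Let $X$ be the random walk with transition matrix $P$ and initial law $z$. Expanding the matrix product gives

$$S_t=\mathbb E_X\prod_{s\le t:\ X_s\ne X_{s-1}}\frac{\xi_{s,X_s}}{1-p}.\tag{19}$$

Hence the law $d\mathbb P^*=S_t\,d\mathbb P$ can be generated as follows. Sample $X$, set $\xi_{s,X_s}=1$ at its jump times $s\le t$, and sample all other $\xi$ independently as before.

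*Step 1: a statistic for one block.* Put $L=\lceil r\sqrt\tau\rceil\le N$, so that $L^2\asymp\Delta\tau$. Start from the uniform law $z$ on $R=\{0,\dots,L-1\}^2$. Since $e_h(z)\le L^{-2}$, we have $Q(z)\le C$.

For $h<\tau$, at least half of the mass of $WP^hz$ lies within distance $CL$ of $R$, so $e_h(z)\ge cL^{-2}$. By (7) and (16), $V_\tau(z)\ge c$. Hölder's inequality and (17) now give $\mathbb E|S_\tau-1|\ge4c_1$ for a constant $c_1>0$.

Let $S'$ be the part of $S_\tau$ in (19) due to paths that stay within distance $K_1L$ of the origin. Fix $K_1$ so large that $\mathbb E(S_\tau-S')\le c_1$. Set

$$Y=\mathbf 1_{\{S'>1\}}-\mathbb P(S'>1).$$

This variable is centered, bounded by one, and increasing in $\xi$. Moreover,

$$\mathbb E[S_\tau Y]=\mathbb E[(S_\tau-1)\mathbf 1_{\{S'>1\}}]\ge\mathbb E(S'-1)_+\ge c_1 .\tag{20}$$

Let $Y_{i,x}$ be its translate by $(i-1)\tau$ in time and by $x$ in space.

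*Step 2: the effect of a path.* Let $J$ be a large perfect square. Start now from any probability vector supported in a ball of radius $3L\sqrt J$, and let $\mathbb P^*$ correspond to time $J\tau$. Define

$$m_{i,x}=\mathbb E^*[Y_{i,x}\mid X],\qquad \bar Y_{i,x}=Y_{i,x}-m_{i,x},$$

$$m_i=L^{-2}\sum_xm_{i,x},\qquad m_i'=L^{-2}\sum_{x\in X_{(i-1)\tau}-R}m_{i,x}.$$

Monotonicity gives $0\le m_{i,x}\le1$. Also $m_{i,x}=0$ unless the path comes within $K_1L$ of $x$ during block $i$. The maximal displacement in one block has fourth moment $O(L^4)$, so $\mathbb E^*m_i^2\le C$.

The variables $m_i'\in[0,1]$ depend only on the increments of $X$ in their respective blocks. They are therefore i.i.d., and their mean is at least $c_1$ by (20).

Under $\mathbb P$, the vectors $(Y_{i,x})_x$ are centered and independent for different $i$. Their covariance matrices have norm at most $CL^2$, since entries more than $2K_1L$ apart are independent. The same statements hold for $(\bar Y_{i,x})_x$ under $\mathbb P^*(\cdot\mid X)$.

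*Step 3: the test.* Let $K\ge12$, and let $\mathcal H$ be the concentric ball of radius $KL\sqrt J$. For two arrays $f,f'$, put

$$\Gamma(f,f')=L^{-4}\sum_{1\le i<j\le J}\ \sum_{x\in\mathcal H}\sum_y\frac{\mathbf 1_{\{|x-y|\le KL\sqrt{j-i}\}}}{j-i}\,f_{i,x}f'_{j,y}.$$

The terms of $\Gamma(Y,Y)$ with different pairs $(i,j)$ are orthogonal. By the covariance bound, each has second moment at most $CK^4J/(j-i)$. The same applies to $\bar Y$, so

$$\mathbb E\,\Gamma(Y,Y)^2+\mathbb E^*\Gamma(\bar Y,\bar Y)^2\le CK^4J^2\log J .\tag{21}$$

In $\Gamma(m,\bar Y)$, the coefficient vector of $(\bar Y_{j,y})_y$ has Euclidean norm at most $CKL^{-1}\sum_{i<j}m_i(j-i)^{-1/2}$. The other mixed term is similar. Hence

$$\mathbb E^*\Gamma(m,\bar Y)^2+\mathbb E^*\Gamma(\bar Y,m)^2\le CK^2J^2 .\tag{22}$$

With probability at least $1-C/K^2$, the path stays within $KL\sqrt J/2$ of the center of $\mathcal H$. In that case

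$$\Gamma(m,m)\ge\sum_{i<j}\frac{m_i'm_j'}{j-i}-\sum_{i<j}\frac{\mathbf 1_{\{|X_{(j-1)\tau}-X_{(i-1)\tau}|>KL\sqrt{j-i}/2\}}}{j-i}.$$

The first sum has mean at least $(c_1^2-o(1))J\log J$ as $J\to\infty$. Changing one $m_i'$ changes it by $O(\log J)$, so its variance is $O(J\log^2J)$ by the Efron–Stein inequality. The second sum has mean at most $CK^{-2}J\log J$.

Let $\mathcal A=\{\Gamma(Y,Y)\ge c_1^2J\log J/4\}$. These estimates, (21) and (22) give

$$\mathbb P(\mathcal A)+\mathbb P^*(\mathcal A^c)\le CK^{-2}+CK^4/\log J .$$

By Cauchy–Schwarz, $\mathbb E\sqrt{S_{J\tau}}\le\mathbb P(\mathcal A)^{1/2}+\mathbb P^*(\mathcal A^c)^{1/2}$. We can make this as small as we wish by choosing first $K$ and then $J$, independently of $n$, $r$ and the initial vector.

*Step 4: iteration.* Partition the torus into boxes with sides between $L\sqrt J$ and $2L\sqrt J$, using a single box if $N<L\sqrt J$. Write $z_t(B)$ for the mass in box $B$, and start from a probability vector supported in one box.

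If $B$ is at distance at least $dL\sqrt J$ from that box, Jensen's and Hoeffding's inequalities give

$$\mathbb E\sqrt{z_{J\tau}(B)}\le\mathbb P(X_{J\tau}\in B)^{1/2}\le Ce^{-cd^2}.$$

Thus all but a bounded number of boxes contribute a total of at most $1/4$, and this number does not depend on $J$. By Step 3, we can fix $J$ so that

$$\sum_B\mathbb E\sqrt{z_{J\tau}(B)}\le1/2 .$$

By linearity of the dynamics and subadditivity of the square root, $\sum_B\mathbb E\sqrt{z_t(B)}$ is then at least halved every $J\tau$ rounds, from any nonnegative start. In particular, $\mathbb E\sqrt{S_{jJ\tau}}\le n2^{-j}$ for the stationary start. Jensen's inequality and (14) give

$$-\gamma jJ\tau\le2\log(n2^{-j}).$$

Letting $j\to\infty$ yields $\gamma\tau\ge2\log2/J$. This proves (18), and with it Theorem 3. ∎

## 6. THE LOCALIZATION ERROR

Put $f_j=(x_j-\theta)g(y_j)$ and $\hat f_k=n^{-1}\sum_jf_je^{-2\pi ik\cdot j/N}$. Unless all $g(y_j)$ vanish,

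$$\tilde\theta-\theta=\frac{\sum_k\hat f_kF_k(\mu)}{\sum_j\mu_jg(y_j)}.\tag{23}$$

We have $\sum_k\|\hat f_k\|^2\le C$. By (2) and the radial symmetry of $\bar g$, $\mathbb E\|\hat f_0\|^2=O(1/n)$. For fixed $k$, (2) and the closeness of $x_j$ to $j/N$ give

$$\hat f_k\to e^{-2\pi ik\cdot\theta}\int x\,\bar g(x)e^{-2\pi ik\cdot x}dx\qquad\text{in probability}.\tag{24}$$

This limit is nonzero for $k=(1,0)$, because $x^{(1)}\sin(2\pi x^{(1)})>0$ when the first coordinate satisfies $0<|x^{(1)}|<1/2$.

By translation invariance, the $F_k(\mu)$ are mutually orthogonal in $L^2$. If $M\ge1$, Lemma 4, (6) and (16) give

$$\mathbb E|F_k(\mu)|^2\le\frac{C}{M\min\{|k|^2,T\}}\qquad(k\ne0).\tag{25}$$

Since $M\le C\Delta=o(n)$, the numerator of (23) has second moment $O(1/M)$. The same Fourier expansion shows that the denominator minus $G$ has second moment $O(1/M)$. The denominator is therefore below $G/2$ with probability $O(1/M)$. As $\tilde\theta$ is bounded, this proves the upper bound in Theorem 1. For $M<1$ that bound is trivial.

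### 6.1. The Case of Diverging Margin

*Proof of Theorem 2:* Fix a finite set of nonzero frequencies and a small $\eta>0$, and put $t=\lfloor\eta T\rfloor$. Constants in this proof may depend on the set of frequencies, but not on $\eta$.

For the stationary start, $S_t\to1$ in probability, since $\mathbb EV_t(\mu)\le C/M$. The fluctuation $\zeta_t$ is linear in the initial vector. By (8), (15) and (16), replacing $\mu$ by $u$ changes $F_k(\zeta_t)$ by a variable with second moment at most

$$CM^{-1}\mathbb EQ(\mu-u)=O(M^{-2}).$$

Let $Z_{i,k}$ be the value of $F_k(\zeta_t)$ obtained by starting from $u$ and using the losses in rounds $(i-1)t+1,\dots,it$. Then

$$F_k(\mu^{(it)})=\hat P_k^{\,t}F_k(\mu^{((i-1)t)})+Z_{i,k}+o_{\mathbb P}(M^{-1/2}).\tag{26}$$

The vectors $(Z_{i,k})_k$ are i.i.d. and centered. Their coordinates are orthogonal by translation invariance.

Lemma 1 and (9) give, uniformly in $j\le t$,

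$$vU_j=\frac{(1+o(1))\,\kappa D}{M+\log(T/j)}.$$

Hence $V_t(u)=(1+o(1))\kappa Dt/(nM)$. Using (6), (8), and Lemma 2 with horizon $t$, we obtain

$$M\,\mathbb E|Z_{i,k}|^2=(1+O(\eta)+o(1))\frac{t\varepsilon_k}{\pi|k|^2},\qquad M^2\,\mathbb E|Z_{i,k}|^4\le C\eta^2 .$$

Iterate (26) $\lceil\eta^{-2}\rceil$ times and multiply by $\sqrt M$. Since $t\varepsilon_k\asymp\eta$, the initial term has second moment at most $Ce^{-c/\eta}$. The independent terms have total variance

$$\frac{1+O(\eta)+o(1)}{\pi|k|^2},$$

and their fourth moments sum to $O(\eta)$.

Let $n\to\infty$ and then $\eta\to0$. By stationarity and Lyapunov's central limit theorem, the variables $\sqrt MF_k(\mu)$ converge jointly to centered Gaussian variables $\mathcal G_k$ with

$$\mathcal G_{-k}=\overline{\mathcal G_k},\qquad \mathbb E\,\mathcal G_k\overline{\mathcal G_l}=\frac{\mathbf 1_{\{k=l\}}}{\pi|k|^2}.$$

Now multiply (23) by $\sqrt M$. The term $k=0$ tends to zero. By (25), the terms with $|k|>K$ have total second moment at most $C/\min\{K^2,T\}$. The denominator tends to $G$. Together with (24), this gives a Gaussian limit whose covariance has trace $2\sigma^2$. That covariance is invariant under a quarter turn, so it equals $\sigma^2I_2$. ∎

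### 6.2. The Case of Margin Bounded Above

**Lemma 5** *Let $F=F_{(1,0)}$. Along any sequence with $n\to\infty$ and $M$ bounded above, $\liminf\mathbb E|F(\mu)|^2>0$.*

*Proof:* Suppose instead that $\mathbb E|F(\mu)|^2\to0$ along a subsequence. For the stationary start,

$$F(\zeta_\tau)=S_\tau F(\mu^{(\tau)})-\hat P_{(1,0)}^{\,\tau}F(\mu).$$

Since $\tau\le T$ and $\varepsilon_{(1,0)}\le C/T$, (8) gives $V_\tau(\mu)\le C\,\mathbb E[|F(\zeta_\tau)|^2\mid\mu]$. Also $|F|\le1$ on probability vectors. For each fixed $K$, Cauchy–Schwarz and stationarity therefore give

$$\mathbb E[(S_\tau-1)^2;Q(\mu)\le K]\le C\big(\mathbb E[S_\tau^4;Q(\mu)\le K]\;\mathbb E|F(\mu)|^2\big)^{1/2}+C\,\mathbb E|F(\mu)|^2 .$$

The right side tends to zero by (17). Since $\mathbb EQ(\mu)\le C$, it follows that $S_\tau\to1$ in probability.

By (16) and (17), $\mathbb ES_\tau^{-1}\le C$, so the negative part of $\log S_\tau$ is uniformly integrable. Hence $\gamma\tau=-\mathbb E\log S_\tau\to0$, contradicting (18). ∎

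*Proof of the lower bound in Theorem 1:* If the bound failed, there would be a sequence with $n\to\infty$ along which $M_+\mathbb E\|\tilde\theta-\theta\|^2\to0$. Pass to a subsequence on which either $M\to\infty$ or $M$ is bounded above.

The first case contradicts Theorem 2 and Fatou's lemma. In the second case, use the fact that the denominator of (23) is at most $\sup g$. Orthogonality of the $F_k(\mu)$ and their independence from the data give

$$\mathbb E\|\tilde\theta-\theta\|^2\ge(\sup g)^{-2}\;\mathbb E\|\hat f_{(1,0)}\|^2\;\mathbb E|F(\mu)|^2 .$$

This is bounded away from zero by (24) and Lemma 5, again a contradiction. The consistency criterion follows because $\tilde\theta$ is bounded. ∎

## 7. DISCUSSION

Taking a quotient cancels the average loss of mass. It does not cancel the regional differences in loss that accumulate while information diffuses across the field. In the plane, the margin $M$ decides whether these differences vanish. Even when they do, the variance of the location estimate is of order $1/M$ rather than $1/n$, and adding sensors at a fixed degree does not make the error tend to zero. This quantifies what is gained by the compensated updates of [6, 7], to which our lower bound does not apply.

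The proofs use a translation invariant, periodic communication graph, and losses that affect an entire broadcast. They do not cover the random geometric graph of the sensor positions, or independent losses on separate links. We expect the threshold $c/(1+c)$ to persist on connected random geometric graphs of mean degree $c\log n$ when each sender divides its broadcast equally among its neighbors. Proving this would require replacements for the Fourier estimates used here.
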